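# Gradient Projection with Periodic Inertial Steps for Monotone Variational Inequalities: The Least Period Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient projection method can diverge on monotone variational inequalities, and alternated inertia does not prevent this. We ask whether another periodic choice of the inertial factor does, and how short the period can be. With the repeating factors $0,\ 1.8,\ -0.35,\ 1.8$ and no correction step, we prove weak convergence for every solvable variational inequality whose operator is monotone and $L$-Lipschitz on a Hilbert space, provided the step-size is at most $\tau/L$. Here $\tau$ is a small absolute constant, which we do not compute. No sequence of period at most three has this property. For unconstrained problems the least period is three. For $\delta$-strongly monotone operators the method has the optimal complexity $O((L/\delta)\log(1/\varepsilon))$, whereas nonnegative or alternated inertia needs order $(L/\delta)^2\log(1/\varepsilon)$ steps in the worst case. In finite dimensions we also prove convergence for Lipschitz pseudo-monotone operators, from a feasible starting point and for step-sizes below a threshold depending on the problem and on that point.

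**Keywords:** periodic inertia; gradient projection; variational inequality; pseudo-monotone operator.

**2010 MSC classification:** 47H05, 47J20, 47J25, 65K15.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is $L$-Lipschitz with $L>0$. The problem VI$(A,C)$ asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C. \tag{1}$$

For every $\lambda>0$, its solution set $S$ is the fixed point set of the gradient projection map

$$Tx:=P_C(x-\lambda Ax).$$

The iterates of $T$ converge when $A$ is $\delta$-strongly pseudo-monotone and $\lambda<2\delta/L^2$ [6]. They spiral outwards when $A$ is the quarter turn of the plane, which is monotone. The remedies of Korpelevich [8], He [4], Tseng [17] and Malitsky [10] all take $T$ apart: a value of $A$ computed at one point is used to move from another point.

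Shehu and Iyiola [14] combined He's projection and contraction method with the alternated inertia of [5, 11], and proved weak convergence for pseudo-monotone operators. For strongly pseudo-monotone operators they dropped He's correction step. What remains, their Algorithm 3, has the form

$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=P_C(w_n-\lambda Aw_n), \tag{2}$$

with $\alpha_n=0$ for even $n$ and $\alpha_n=\alpha$ for odd $n$.

Alternation is a pattern of period two. *Can another periodic pattern make the correction step unnecessary without strong monotonicity? If so, how short can the period be?*

**Definition 1.1.** A real sequence $\{\alpha_n\}$ is *universal* if there is $\tau>0$ with the following property. For all $H$, $C$ and monotone $L$-Lipschitz $A$ with $S\ne\emptyset$, all $\lambda\in(0,\tau/L]$ and all $x_{-1},x_0\in H$, the sequence (2) converges weakly to a point of $S$. It is *universal for equations* if this is required only for $C=H$.

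### 1.1 Contributions and Related Work

The closest results concern gradient descent-ascent. Shugart and Altschuler [15] made it converge on unconstrained convex-concave problems by using step-sizes that are periodically negative. Shugart, Wang and Altschuler [16], following Gidel et al. [2], obtained convergence from negative momentum with alternating updates. Both approaches treat the two blocks of a saddle problem separately. General monotone operators have no such blocks, and [15] points out that step-sizes alone cannot succeed for them.

The Lookahead method [1] stores an iterate for several steps and then averages with it. Pethick, Xie and Cevher [13] proved its convergence with plain gradient steps for unconstrained problems. Their guarantees under constraints use inner steps of extragradient type.

Iteration (2) has fewer resources. It keeps two consecutive iterates, has a fixed positive step-size, and sees $A$ and $C$ only through $T$. Our results are as follows.

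- We give a sufficient condition for a periodic sequence to be universal, and $(0,1.8,-0.35,1.8)$ satisfies it (Theorem 4.5).
- No sequence of period at most three is universal (Theorem 6.3). For equations the least period is three (Theorem 6.4).
- In finite dimensions, the same method solves Lipschitz pseudo-monotone problems from a feasible start when the step-size is small enough for the given data (Theorem 4.6).
- For strongly monotone operators the number of steps is linear in $L/\delta$. This holds locally for strongly pseudo-monotone operators (Theorem 5.1). With nonnegative or alternated inertia the worst-case dependence is at least quadratic (Theorem 5.2).

Two tools are adapted from elsewhere. Our Lyapunov function uses an exponentially weighted average of past projection inequalities, as the Zames–Falb type constraints in [9] do. Our counterexamples use convex interpolation of a cycle, as in [3].

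Section 2 collects preliminary facts and Section 3 states the method. Sections 4 and 5 treat convergence and linear rates. Section 6 determines the least period, and Section 7 concludes.

## 2 Preliminaries

**Definition 2.1.** Let $0\le\delta\le L$. The operator $A$ is

(a) *$\delta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y\in H$;

(b) *$\delta$-strongly pseudo-monotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge\delta\|x-y\|^2$, for all $x,y\in H$.

For $\delta=0$ we say *monotone* and *pseudo-monotone*.

The projection is nonexpansive, so $T$ is $2$-Lipschitz when $\lambda L\le1$. A point $z\in C$ equals $P_Cx$ exactly when

$$\langle x-z,z-y\rangle\ge0\quad\forall y\in C. \tag{3}$$

**Lemma 2.2.** *Let $A$ be monotone and $S\neq\emptyset$. Suppose $\{z_k\}\subset C$, $z_k-Tz_k\to0$, and $\lim\|z_k-x^*\|$ exists for every $x^*\in S$. Then $\{z_k\}$ converges weakly to a point of $S$.*

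*Proof.* The sequence is bounded, so (3) gives $\liminf\langle Az_k,y-z_k\rangle\ge0$ for $y\in C$. By monotonicity, each weak cluster point $z$ satisfies $\langle Ay,y-z\rangle\ge0$ for all $y\in C$. Minty's lemma [7] gives $z\in S$, and Opial's lemma [12] completes the proof. □

The next lemma shows that pseudo-monotonicity is close to monotonicity near a point where $A$ does not vanish.

**Lemma 2.3.** *Let $A$ be $\delta$-strongly pseudo-monotone with $\delta\ge0$. Suppose $Az\ne0$, and put $h(w):=\langle Az,w-z\rangle$. If $\theta:=L\|w-z\|/\|Az\|\le\frac12$, then*

$$\langle Aw,w-z\rangle\ge h(w)-5\theta|h(w)|+\delta\|w-z\|^2.$$

*Proof.* Put $f=Az/\|Az\|$, $t=\langle f,w-z\rangle$, $s=t-2\theta|t|$ and $y=z+sf$. Then $|s|\le2|t|$ and

$$\|w-z\|^2-t^2\le\|w-y\|^2\le\|w-z\|^2 .$$

Hence $\langle Ay,w-y\rangle\ge2\theta|t|\,\|Az\|-L|s|\,\|w-z\|\ge0$. Pseudo-monotonicity yields

$$\langle Aw,w-z\rangle\ge s\langle Aw,f\rangle+\delta\|w-y\|^2 .$$

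To conclude, note that $s\langle Aw,f\rangle\ge(s-\theta|s|)\|Az\|\ge h(w)-4\theta|h(w)|$ and $\delta t^2\le L\|w-z\||t|=\theta|h(w)|$. □

## 3 Proposed Method

Let $\{\alpha_n\}$ have period $p$, with $\alpha_0=0$. Define numbers $u_i$ forwards and $c_i$ backwards by

$$u_0=1,\quad u_i=1+\alpha_iu_{i-1};\qquad c_{p-1}=1,\quad c_{i-1}=1+\alpha_ic_i\qquad(1\le i\le p-1).$$

Put $c_{-1}=1$. Unless indicated otherwise, sums over $i$ run from $0$ to $p-1$. Set

$$\sigma:=\sum u_i,\qquad t_i:=u_0+\dots+u_i-1,\qquad q:=\sum c_it_i-\tfrac12\sigma^2 .$$

**Assumption 3.1.** The operator $A$ is pseudo-monotone and $L$-Lipschitz on $H$, and $S\ne\emptyset$.

**Assumption 3.2.** The sequence $\{\alpha_n\}$ has period $p$, $\alpha_0=0$, and:

(a) all $u_i$ and $c_i$ are positive;

(b) the form $J(\xi):=\sum\xi_i^2-\sum_{i\ge1}\alpha_i\xi_{i-1}\xi_i$ is positive definite on $\mathbb R^p$;

(c) $q>0$.

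**Algorithm 1** Gradient Projection with Periodic Inertia

1: Take $\{\alpha_n\}$ as in Assumption 3.2, $\lambda\in(0,1/L]$ and $x_{-1},x_0\in H$. Put $n:=0$.

2: Compute $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and $x_{n+1}=P_C(w_n-\lambda Aw_n)$.

3: Increase $n$ by one and **go to 2**.

**Example 3.3.** Let $p=4$ and $(\alpha_0,\dots,\alpha_3)=(0,1.8,-0.35,1.8)$. Then

$$u=(1,\,2.8,\,0.02,\,1.036),\qquad c=(1.036,\,0.02,\,2.8,\,1),\qquad t=(0,\,2.8,\,2.82,\,3.856).$$

Thus $\sigma=4.856$ and $q=11.808-11.790368>0$. Moreover,

$$J(\xi)=(\xi_0-0.9\xi_1)^2+(\xi_3-0.9\xi_2)^2+0.175(\xi_1+\xi_2)^2+0.015(\xi_1^2+\xi_2^2).$$

All decimals here are exact, so Assumption 3.2 holds.

**Remark 3.4.** Condition (c) makes the method approach the solutions when the residual $w_n-x_{n+1}$ is nearly constant over a period. Without constraints, this near constancy is automatic for small $\lambda L$. A projection, however, can change the residual abruptly for any $\lambda$. Condition (b) will show that such changes are small on average.

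## 4 Convergence Analysis

Assumptions 3.1 and 3.2 hold throughout this section. We write $O(X)$ for a scalar or vector of norm at most $KX$, where **$K$ depends only on $\alpha_0,\dots,\alpha_{p-1}$**.

*Block $k$* consists of the steps $n=kp,\dots,kp+p-1$. Since $\alpha_{kp}=0$ and $T$ is $2$-Lipschitz, induction shows that each of its points $y\in\{w_n,x_{n+1}\}$ satisfies

$$y-z=O(\|x_{kp}-z\|+\|z-Tz\|)\quad\forall z\in H. \tag{4}$$

Define

$$r_n:=w_n-x_{n+1},\qquad v_n:=x_{n+1}-x_n,\qquad \nu_n:=r_n-\lambda Aw_n,\qquad \ell_n(y):=\langle\nu_n,x_{n+1}-y\rangle .$$

By (3), each affine function $\ell_n$ is nonnegative on $C$. When a block $k\ge1$ is fixed, we abbreviate the index $kp+i$ to $i$. In this notation $x_0,\dots,x_p\in C$.

**Lemma 4.1.** *In every block,*

$$\sum c_ir_i=x_0-x_p,\qquad \sum c_iw_i=\sum c_{i-1}x_i,\qquad \sum c_i=\sum c_{i-1}. \tag{5}$$

*Proof.* We have $r_i=\alpha_iv_{i-1}-v_i$ and $\alpha_ic_i=c_{i-1}-1$. Therefore

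$$c_ir_i=(c_{i-1}-1)v_{i-1}-c_iv_i,\qquad c_iw_i=c_ix_i+(c_{i-1}-1)(x_i-x_{i-1}).$$

Sum over $i$ and use $c_{-1}=c_{p-1}=1$. □

The points $w_i$ may lie outside $C$, but by (5) their $c$-weighted mean lies in $C$. This controls the sign of

$$\Gamma_k(x^*):=\sum c_i\langle Aw_{kp+i},w_{kp+i}-x^*\rangle .$$

**Lemma 4.2.** *There is $\gamma_0>0$, depending only on $\{\alpha_n\}$, with the following property. Let $A$ be $\delta$-strongly pseudo-monotone with $\delta\ge0$, let $x^*\in S$ and let $k\ge1$. Then*

$$\Gamma_k(x^*)\ge c_0\delta\|x_{kp}-x^*\|^2$$

*in each of these cases: (i) $A$ is $\delta$-strongly monotone; (ii) $Ax^*=0$; (iii) $\|x_{kp}-x^*\|\le\gamma_0\|Ax^*\|/L$.*

*Proof.* Let $h(w)=\langle Ax^*,w-x^*\rangle$, so that $h(x_i)\ge0$. In cases (i) and (ii),

$$\langle Aw,w-x^*\rangle\ge h(w)+\delta\|w-x^*\|^2\quad\forall w\in H.$$

By (5), $\sum c_ih(w_i)=\sum c_{i-1}h(x_i)\ge0$. Since $w_0=x_0$, the claim follows.

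In case (iii) we may assume $Ax^*\neq0$. By (4), Lemma 2.3 applies to every $w_i$ with $\theta=O(\gamma_0)$. Also $h(w_i)=O\big(\sum_jh(x_j)\big)$. The additional error is thus $O\big(\gamma_0\sum h(x_i)\big)$. For small $\gamma_0$ it is absorbed by $\sum c_{i-1}h(x_i)$, because every $c_{i-1}$ is positive. □

We now construct the Lyapunov function. Fix $\mu\in(0,1)$ with

$$\lambda L\le\mu^4 .$$

This parameter occurs only in the analysis. Define affine functions, all nonnegative on $C$, by

$$b_1:=\ell_{p-1},\qquad b_{k+1}:=(1-\mu^2)b_k+\frac{\mu^2}{\sigma}\sum u_i\ell_{kp+i}.$$

For $k\ge1$ put

$$m_k:=-\nabla b_k,\qquad g_k:=m_k+\lambda Ax_{kp},\qquad \beta_k:=b_k(x_{kp})\ge0,$$

$$E_k^2:=\sum\|r_{kp+i}-g_k\|^2,\qquad N_k^2:=\|g_k\|^2+E_k^2,\qquad U_k:=\beta_k+\frac{\sigma}{2\mu^2}\|g_k\|^2 .$$

Thus $g_k$ is a slowly varying prediction of the residual, and $E_k$ measures the prediction error in block $k$.

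**Lemma 4.3.** *There is $j>0$, depending only on $\{\alpha_n\}$, such that for $k\ge1$*

$$\beta_{k+1}\le(1-\mu^2)\,b_k(x_{kp+p})+O(\mu^2N_k^2), \tag{6}$$

$$U_{k+1}-U_k\le-\mu^2\beta_k-jE_k^2+O(\mu^2N_k^2). \tag{7}$$

*Proof.* Drop the subscript $k$. Put $e_i=r_i-g$ and $\xi_i=v_i+u_ig$. The recursions for $v_i$ and $u_i$ give

$$\xi_0=-e_0,\qquad \xi_i=\alpha_i\xi_{i-1}-e_i\quad(i\ge1).$$

Hence $\xi_i=O(E)$ and $E^2=O(\sum\|\xi_i\|^2)$. Applying Assumption 3.2(b) in each coordinate of an orthonormal basis, we find $j>0$ with

$$\sum\langle e_i,\xi_i\rangle=-\sum\|\xi_i\|^2+\sum_{i\ge1}\alpha_i\langle\xi_{i-1},\xi_i\rangle\le-jE^2. \tag{8}$$

Summing the $v_i$ and using $w_i=x_{i+1}+r_i$, we obtain

$$x_p=x_0-\sigma g+O(E),\qquad w_i=x_0-t_ig+O(E). \tag{9}$$

All points of the block are within $O(N)$ of each other, so

$$\nu_i-m=e_i-\lambda(Aw_i-Ax_0)=e_i+O(\mu^4N). \tag{10}$$

Since $\ell_{p-1}(x_{i+1})\ge0$, it follows that

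$$\ell_i(x_p)\le\ell_i(x_p)+\ell_{p-1}(x_{i+1})=\langle\nu_i-\nu_{p-1},x_{i+1}-x_p\rangle=O(N^2).$$

This proves (6).

Next, $\langle\nu_i,v_i\rangle=\ell_i(x_i)\ge0$. By (8) and (10),

$$b(x_p)-\beta=-\sum\langle m,v_i\rangle\le\sum\langle\nu_i-m,v_i\rangle\le-\Big\langle g,\sum u_ie_i\Big\rangle-jE^2+O(\mu^4N^2).$$

The right-hand side is $O(N^2)$. Inserting this bound in (6) therefore gives

$$\beta_{k+1}-\beta\le-\mu^2\beta-\Big\langle g,\sum u_ie_i\Big\rangle-jE^2+O(\mu^2N^2). \tag{11}$$

Finally, by (10),

$$g_{k+1}-g=\frac{\mu^2}{\sigma}\sum u_i(\nu_i-m)+\lambda(Ax_p-Ax_0)=\frac{\mu^2}{\sigma}\sum u_ie_i+O(\mu^4N).$$

Consequently,

$$\frac{\sigma}{2\mu^2}\big(\|g_{k+1}\|^2-\|g\|^2\big)=\Big\langle g,\sum u_ie_i\Big\rangle+O(\mu^2N^2).$$

Adding this to (11) cancels the inner product and proves (7). □

For $x^*\in S$ define

$$W_k:=\beta_k+\mu^{-1}U_k,\qquad V_k(x^*):=\tfrac12\|x_{kp}-x^*\|^2+W_k,\qquad D_k:=\|g_k\|^2+\mu^{-1}E_k^2+\mu\beta_k .$$

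Note that $\beta_1=0$ and $g_1=r_{p-1}+\lambda(Ax_p-Aw_{p-1})$. Hence

$$N_k^2\le D_k,\qquad 0\le W_k=O(\mu^{-3}D_k),\qquad W_1=O(\mu^{-3}\|r_{p-1}\|^2). \tag{12}$$

**Lemma 4.4.** *There are $\mu_0\in(0,1)$ and $\chi>0$, depending only on $\{\alpha_n\}$, such that for $\mu\le\mu_0$, $k\ge1$ and $x^*\in S$,*

$$V_{k+1}(x^*)\le V_k(x^*)-\chi D_k-\lambda\Gamma_k(x^*). \tag{13}$$

*Proof.* By the first identity in (5),

$$\tfrac12\|x_p-x^*\|^2-\tfrac12\|x_0-x^*\|^2=-\sum c_i\langle r_i,w_i-x^*\rangle+\sum c_i\langle r_i,w_i-x_0\rangle+\tfrac12\|x_p-x_0\|^2 .$$

By (9), the last two terms add up to $-q\|g\|^2+O(NE)$. For the first term, write

$$\langle r_i,w_i-x^*\rangle=\lambda\langle Aw_i,w_i-x^*\rangle+\ell_i(x^*)+\langle\nu_i,r_i\rangle ,$$

where $\ell_i(x^*)\ge0$. By (5) and (10),

$$\sum c_i\langle\nu_i,r_i\rangle=\langle m,x_0-x_p\rangle+O(NE+\mu^4N^2).$$

By (6) and $b(x_p)\ge0$,

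$$\langle m,x_0-x_p\rangle=b(x_p)-\beta\ge\beta_{k+1}-\beta+O(\mu^2N^2).$$

Combine these relations and add $\mu^{-1}$ times (7). The result is

$$V_{k+1}-V_k\le-\lambda\Gamma_k-q\|g\|^2-j\mu^{-1}E^2-\mu\beta+O(NE+\mu N^2).$$

Since $N^2\le D_k$ and $E^2\le\mu D_k$, the error term is $O(\sqrt\mu\,D_k)$. So (13) holds with $\chi=\frac12\min\{q,j,1\}$ when $\mu_0$ is small enough. □

From now on, $\tau:=\mu_0^4$.

**Theorem 4.5.** *Let Assumptions 3.1 and 3.2 hold, let $A$ be monotone, and let $0<\lambda\le\tau/L$. Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $S$, and*

$$\sum_{n=0}^\infty\|x_n-Tx_n\|^2=O\big(\operatorname{dist}(x_0,S)^2\big).$$

*In particular, every sequence satisfying Assumption 3.2 is universal.*

*Proof.* Take $\mu=\mu_0$ and $x^*\in S$. By (4) and (12), $V_1(x^*)=O(\|x_0-x^*\|^2)$. Lemmas 4.2(i) and 4.4 show that $V_k(x^*)$ is nonincreasing and $\chi\sum_kD_k\le V_1(x^*)$.

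For $n$ in block $k\ge1$,

$$\|x_n-Tx_n\|\le\|v_n\|+2\|w_n-x_n\|=O(N_k).$$

This gives the stated bound, block $0$ being covered by (4).

By (12), $W_k\to0$. Hence $\|x_{kp}-x^*\|$ converges for every $x^*\in S$, and Lemma 2.2 applies to $\{x_{kp}\}_{k\ge1}$. Since $x_{kp+i}-x_{kp}=O(N_k)\to0$, the whole sequence has the same weak limit. □

**Theorem 4.6.** *Let Assumptions 3.1 and 3.2 hold, let $\dim H<\infty$, and let $x_0\in C$. There is $\lambda_0>0$, depending on $A$, $C$, $x_0$ and $\{\alpha_n\}$, such that for $0<\lambda\le\lambda_0$ the sequence of Algorithm 1 converges to a point of $S$.*

*Proof.* Take $\lambda\le\tau/L$ and $\mu=(\lambda L)^{1/4}$.

*Step 1: every solution has a trapping region.* By Lemma 4.2(ii)–(iii), each $z\in S$ has a number $\varepsilon(z)>0$, independent of $\lambda$, such that $V_k(z)\le\varepsilon(z)$ implies $\Gamma_k(z)\ge0$.

Suppose $V_k(z)\le\varepsilon(z)$ for some $k\ge1$ and $z\in S$. By (13), $V_k(z)$ is nonincreasing from then on and $\sum_k D_k<\infty$. So $\{x_{kp}\}$ is bounded, $x_{kp}-Tx_{kp}\to0$ and $W_k\to0$. Any cluster point $z'$ of $\{x_{kp}\}$ therefore lies in $S$ and satisfies $\liminf V_k(z')=0$. The same argument at $z'$ shows that $V_k(z')$ is eventually nonincreasing. Hence $V_k(z')\to0$, and $x_n\to z'$ by (4).

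*Step 2: some iterate is nearly a solution.* Fix $x^*\in S$ and put $R=\|x_0-x^*\|+1$. Let $B$ be the closed ball of radius $R+1$ about $x^*$. Below, $K_1,K_2>0$ may depend on the problem and on $x_0$, but not on $\lambda$.

For $z\in C$ we have $\|z-Tz\|\le\lambda\|Az\|$. By (4), a block starting at $z\in C$ stays within $O(\lambda\|Az\|)$ of $z$. Since $\mu^{-3}\lambda^2\to0$ as $\lambda\to0$, (12) gives $V_1(x^*)\le R^2/2$ for small $\lambda$. Also, for small $\lambda$, any block with $V_k(x^*)\le R^2/2$ lies in $B$.

Consider such a block. The function $w\mapsto\langle Aw,w-x^*\rangle$ is Lipschitz on $B$ and nonnegative on $C$. By (9) and $0\le t_i\le\sigma$, each $w_{kp+i}$ is within $O(E_k)$ of the segment $[x_{kp},x_{kp+p}]\subset C\cap B$. Therefore

$$\Gamma_k(x^*)\ge-K_1E_k\ge-K_1\sqrt{\mu D_k}.$$

Put $K_2=(2K_1/\chi)^2$. As long as $D_k>K_2\mu\lambda^2$, (13) gives $V_{k+1}(x^*)\le V_k(x^*)-\chi D_k/2$. This cannot continue forever. So there is $k=k(\lambda)$ with

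$$z_\lambda:=x_{kp}\in B,\qquad D_k\le K_2\mu\lambda^2 .$$

As $\lambda\to0$, it follows that $\|z_\lambda-Tz_\lambda\|/\lambda\to0$. By (12), also $W_{k(\lambda)}\to0$.

*Step 3: conclusion.* Suppose convergence to a solution fails along a sequence of step-sizes tending to $0$. Pass to a subsequence with $z_\lambda\to z\in C$. By (3),

$$\big\langle\lambda^{-1}(z_\lambda-Tz_\lambda)-Az_\lambda,\;Tz_\lambda-y\big\rangle\ge0\quad\forall y\in C.$$

In the limit, $z\in S$. Then $V_{k(\lambda)}(z)\to0$, and Step 1 gives a contradiction. □

## 5 Linear Convergence

The bound $\lambda\le\tau/L$ does not involve the modulus $\delta$. This is the source of the gain over the classical restriction $\lambda<2\delta/L^2$.

**Theorem 5.1.** *Under Assumption 3.2 there are $K,\gamma>0$, depending only on $\{\alpha_n\}$, with the following property. Let $\delta>0$, $0<\lambda\le\tau/L$ and $x^*\in S$. Suppose that either*

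*(i) $A$ is $\delta$-strongly monotone; or*

*(ii) $A$ is $\delta$-strongly pseudo-monotone, and $Ax^*=0$ or $\|x_0-x^*\|\le\gamma\|Ax^*\|/L$.*

*Then the sequence of Algorithm 1 satisfies*

$$\|x_n-x^*\|\le K\exp(-\gamma\lambda\delta n)\,\|x_0-x^*\|\quad\forall n\ge0 .$$

*Proof.* Take $\mu=\mu_0$. Then $V_1=O(\|x_0-x^*\|^2)$ and $W_k=O(D_k)$. Since $\lambda\delta\le1$, there is $\gamma_1\in(0,1)$, depending only on $\{\alpha_n\}$, such that

$$V_{k+1}\le V_k-\chi D_k-c_0\lambda\delta\|x_{kp}-x^*\|^2\le(1-\gamma_1\lambda\delta)V_k$$

whenever Lemma 4.2 applies to block $k$.

It always applies in case (i) and when $Ax^*=0$. In the remaining case, choose $\gamma$ so small that $\sqrt{2V_1}\le\gamma_0\|Ax^*\|/L$. Then Lemma 4.2(iii) applies to every block $k\ge1$, by induction. The estimate follows from (4), after decreasing $\gamma$ if necessary. □

With $\lambda=\tau/L$, relative accuracy $\varepsilon\le\frac12$ takes $O((L/\delta)\log(1/\varepsilon))$ steps. This order matches the lower bound for deterministic first-order methods on strongly monotone problems [18]. The usual forms of inertia cannot attain it.

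For lower bounds we identify $\mathbb R^2$ with $\mathbb C$. If $C=\mathbb C$, $Ax=ax$ and $\alpha_0=0$, then (2) gives $x_n=P_n(1-\lambda a)x_0$, where

$$P_0=1,\qquad P_1(\zeta)=\zeta,\qquad P_{n+1}=\zeta\big((1+\alpha_n)P_n-\alpha_nP_{n-1}\big). \tag{14}$$

**Theorem 5.2.** *Let $\alpha_0=0$, and suppose one of the following holds:*

*(i) all $\alpha_n\ge0$;*

*(ii) all $\alpha_n\in[-1,0]$;*

*(iii) among any three consecutive $\alpha_n$, at least one is zero.*

*Let $0\le\delta<L$, $C=\mathbb C$ and $Ax=(\delta+\mathrm i\sqrt{L^2-\delta^2})x$. Then for every $\lambda>0$ the sequence (2) satisfies*

$$|x_n|\ge(1-\delta^2/L^2)^{n/2}|x_0| .$$

*Proof.* Write $Ax=ax$. Suppose first that $P_n$ has only real zeros. Since $P_n(1)=1$, the number $P_n(1-\lambda a)$ is a product of at most $n$ factors $1-sa$ with $s\in\mathbb R$. Each has modulus at least $\sqrt{1-\delta^2/L^2}$, and the claim follows. It remains to locate the zeros.

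In case (iii), the recursion restarts whenever $\alpha_n=0$. So $P_n$ is a product of polynomials of the types $P_1,P_2,P_3$. Each of these is a power of $\zeta$ times a real polynomial of degree at most one.

In cases (i) and (ii), continuity allows us to assume $\alpha_n\ne-1$. Write $P_n(s^2)=s^nQ_n(s)$. By (14), the monic multiples of the $Q_n$ satisfy

$$\hat Q_{n+1}=s\hat Q_n-d_n\hat Q_{n-1},\qquad d_n=\frac{\alpha_n}{(1+\alpha_n)(1+\alpha_{n-1})}.$$

Thus $\hat Q_n$ is the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{d_1},\dots,\sqrt{d_{n-1}}$. This matrix is real in case (i) and purely imaginary in case (ii). In both cases its eigenvalues have real squares. □

**Remark 5.3.** The operator in Theorem 5.2 is $\delta$-strongly monotone and $L$-Lipschitz. For $\delta>0$, the map $T$ with $\lambda=\delta/L^2$ contracts by the factor $\sqrt{1-\delta^2/L^2}$ on this whole class. Hence no choice of parameters in [14, Algorithm 3] improves the worst-case rate of the non-inertial method. For $\delta=0$, the theorem shows that no sequence of type (i), (ii) or (iii) is universal.

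## 6 Counterexamples and the Least Period

**Lemma 6.1.** *No sequence of period one or two is universal for equations. If a sequence of period three is universal for equations, then $\pi:=\alpha_0\alpha_1\alpha_2$ and $M:=(1+\alpha_0)(1+\alpha_1)(1+\alpha_2)$ satisfy*

$$-1<\pi\le1-\sqrt3,\qquad M>3. \tag{15}$$

*Proof.* Let a sequence of period $p\in\{2,3\}$ be universal for equations. Constant sequences are included in $p=2$. Let $\pi$ and $M$ be the corresponding products over one period. For $A=0$ we have $v_{n+p}=\pi v_n$, so $|\pi|<1$.

Now take $Ax=\mathrm ix$ on $\mathbb C$, and put $z=\mathrm i\lambda$ and $\zeta=1-z$. One step acts on $(x_n,x_{n-1})$ by the matrix

$$\begin{pmatrix}(1+\alpha_n)\zeta&-\alpha_n\zeta\\1&0\end{pmatrix}.$$

Multiplying over one period gives the characteristic equation

$$\rho^2-\zeta^{p-1}(1+\pi-Mz)\rho+\pi\zeta^p=0 .$$

At $z=0$ the root $\rho=1$ is simple. It therefore extends analytically, with real Taylor coefficients. Convergence from all starting pairs requires $|\rho(\mathrm i\lambda)|\le1$ for small $\lambda$. Note that a real power series $1-sz+s'z^2+\cdots$ has squared modulus $1+(s^2-2s')\lambda^2+O(\lambda^4)$ at $z=\mathrm i\lambda$.

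For $p=2$, write $\rho/\zeta=1-sz+s'z^2+\cdots$. Comparing coefficients gives $(1-\pi)s'=-\pi s^2$. Hence

$$|\rho|^2=1+\Big(1+\frac{1+\pi}{1-\pi}s^2\Big)\lambda^2+O(\lambda^4),$$

which exceeds $1$ for small $\lambda$. This is a contradiction.

For $p=3$, write $\rho=1-sz+s'z^2+\cdots$. Comparing coefficients gives

$$(1-\pi)s=M+2-\pi,\qquad(1-\pi)s'=-\pi s^2+(2+\pi)s-3 .$$

With $\epsilon=1+\pi\in(0,2)$, the necessary condition $s^2\le2s'$ becomes

$$\epsilon s(s-2)\le2(s-3).$$

The discriminant of this quadratic inequality must be nonnegative, so $\epsilon\le2-\sqrt3$. The left side is at least $-\epsilon$, which forces $s>2$. The left side is then positive, so $s>3$. It then exceeds $3\epsilon$, so $s>3+\frac32\epsilon$. Therefore

$$M=(2-\epsilon)s-3+\epsilon>3+\epsilon-\tfrac32\epsilon^2>3 .\qquad□$$

Every sequence that passes this test will be shown to cycle on a planar linear program.

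**Lemma 6.2.** *Let $\{\alpha_n\}$ and $\{y_n\}$ be periodic real sequences indexed by $\mathbb Z$, with $\{y_n\}$ nonconstant. Put $d_{n+1}:=y_n+\alpha_n(y_n-y_{n-1})-y_{n+1}$, and suppose*

$$(d_m-d_n)(y_m-y_n)>0\quad\text{whenever }y_m\ne y_n. \tag{16}$$

*Then for every $\lambda>0$ there are a polytope $C\subset\mathbb R^2$ and a constant operator $A$ for which (2) has a nonconstant periodic orbit.*

*Proof.* Take a continuous piecewise linear function $\varphi$ with breakpoints at the values $y_n$. By (16), its slope between two adjacent values can be chosen strictly above all $d_n$ attached to the left value and strictly below all those attached to the right value. Then

$$\varphi(y_m)-\varphi(y_n)>d_n(y_m-y_n)\quad\text{whenever }y_m\neq y_n.$$

For $\varepsilon>0$ put

$$x_n=(y_n,\varepsilon\varphi(y_n)),\qquad C=\operatorname{conv}\{x_n:n\in\mathbb Z\},\qquad A\equiv\big(0,\,1/(\lambda\varepsilon)\big),$$

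and define $w_n$ as in (2). If $y_m\neq y_n$, then as $\varepsilon\to0$,

$$\langle w_{n-1}-\lambda Aw_{n-1}-x_n,\;x_n-x_m\rangle\to\varphi(y_m)-\varphi(y_n)-d_n(y_m-y_n)>0 .$$

If $y_m=y_n$, the inner product is zero. There are finitely many such conditions, so (3) gives $x_n=Tw_{n-1}$ for all $n$ when $\varepsilon$ is small. □

**Theorem 6.3.** *The least period of a universal sequence is four.*

*Proof.* By Example 3.3, Theorem 4.5 and Lemma 6.1, it suffices to exclude sequences of period three that satisfy (15).

Since $\pi<0$, an odd number of the $\alpha_i$ are negative. Since $M>0$, an even number are below $-1$ and none equals $-1$. They cannot all lie in $(-1,0)$, because $M>3$. After a cyclic shift we thus have

$$(\alpha_0,\alpha_1,\alpha_2)=(a,\,e-1,\,b),\qquad0<e<1,$$

with either $a,b>0$ or $a,b<-1$. The shift is harmless, since a periodic orbit can be started at any phase. Here $\pi=-(1-e)ab$ and $M=e(1+a)(1+b)$.

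We first show that

$$a,b>0\ \text{ and }\ ab\le1+e\quad\Longrightarrow\quad ab+e|a-b|>2+e. \tag{17}$$

Under these hypotheses $-\pi\le1-e^2$, so $e^2\le2-\sqrt3$ and $e<0.52$. Hence $ab<1.52$ and $a+b=M/e-1-ab>3.24$. If $a,b\ge0.6$, then $ab\ge0.6(a+b)-0.36>1.52$, a contradiction. So $\min\{a,b\}<0.6$, and

$$ab+e|a-b|=M-\pi-e-2e\min\{a,b\}>3.73-2.2e>2+e .$$

This proves (17).

We now look for a sequence with $y_{n+3}=-y_n$. Then $d_{n+3}=-d_n$, and

$$d_0=by_1-(1+b)y_2-y_0,\qquad d_1=(1+a)y_0+ay_2-y_1,\qquad d_2=ey_1+(1-e)y_0-y_2 .$$

Start from the following values.

| Case | $(y_0,y_1,y_2)$ | $(d_0,d_1,d_2)$ |
|---|---|---|
| 1. $a,b>0$, $ab>1+e$ | $(b,\ b+2,\ b)$ | $(0,\ 2ab-2,\ 2e)$ |
| 2. $a\ge b>0$, $ab\le1+e$ | $(0,\ 1+a,\ 1+e)$ | $(ab-1-e-eb,\ ea-1,\ ea-1)$ |
| 3. $b>a>0$, $ab\le1+e$ | $(1+b,\ 2+a,\ 0)$ | $(ab+b-1,\ ab+b-1,\ 1+e+b-e(b-a))$ |
| 4. $a,b<-1$ | $(b-1,\ -a,\ 0)$ | $(1-ab-b,\ ab+b-1,\ -ea+(1-e)(b-1))$ |

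In Case 1, decrease $y_0$ slightly. Then $0<y_0<y_2<y_1$ and $0<d_0<d_2<d_1$, which gives (16).

In each of Cases 2–4, exactly one of $y_0,y_1,y_2$ vanishes, and the other two indices have a common value of $|d_i|$. We check that $d_iy_i>0$ at those two indices, and that the common value exceeds $|d_i|$ at the third.

- In Case 2, $d_0<0$, and $ea-1>-d_0$ is exactly (17).
- In Case 3, $d_2=ey_1+(1-e)y_0>0$, and $ab+b-1>d_2$ is exactly (17).
- In Case 4, $ab+b-1=M/e-a-2>1+|a|$. The number $d_2$ is the difference of $e|a|$ and $(1-e)(1+|b|)$. Both lie in $(0,1+|a|)$, because $(1-e)|b|=|\pi|/|a|<1$. So $|d_2|<1+|a|$.

If the two nonzero $|y_i|$ are equal, (16) already holds. Otherwise we must break the tie between the two equal $|d_i|$. The difference between $|d_1|$ and the other one has derivative $-1-e$, $-1-b$ and $b-1$ with respect to $y_1$ in Cases 2, 3 and 4, respectively. These derivatives are nonzero. A small change of $y_1$ therefore orders the two $|d_i|$ as the $|y_i|$ are ordered, while preserving all strict inequalities. This gives (16).

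Lemma 6.2 now yields a nonconvergent orbit for every $\lambda>0$. The operator is constant, hence monotone and $L$-Lipschitz for every $L>0$. Also $S\ne\emptyset$, since $C$ is compact. So the sequence is not universal. □

**Theorem 6.4.** *The least period of a sequence that is universal for equations is three. It is attained by $(\alpha_0,\alpha_1,\alpha_2)=(1,-\frac14,3)$.*

*Proof.* The lower bound is Lemma 6.1. Let $C=H$, let $A$ be monotone with $Ax^*=0$, and let $\lambda L\le1$. Put $x=x_{3k}$ and $v=x_{3k}-x_{3k-1}$, and mark the next period by $+$. With local indices and $r_i=\lambda Aw_i$, iteration (2) reads

$$w_0=x+v,\qquad w_1=x+\tfrac34(v-r_0),\qquad w_2=x-4r_1,$$

$$x^+=x-4r_1-r_2,\qquad v^+=-\tfrac34(v-r_0)-3r_1-r_2 .$$

Let $g=\lambda Ax$, $d=v+\frac{13}7g$ and $N^2=\|g\|^2+\|d\|^2$. Up to errors $O(\lambda LN)$ we have $r_i=g^+=g$, and consequently

$$d^+=-\tfrac34d,\qquad w_1-x=\tfrac34d-\tfrac{15}7g,\qquad w_2-x=-4g,\qquad x^+-x=-5g .$$

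Since $\langle r_i,w_i-x^*\rangle\ge0$,

$$\begin{aligned}\tfrac12\|x^+-x^*\|^2-\tfrac12\|x-x^*\|^2&\le4\langle r_1,w_1-x\rangle+\langle r_2,w_2-x\rangle+\tfrac12\|x^+-x\|^2\\&=3\langle g,d\rangle-\tfrac1{14}\|g\|^2+O(\lambda LN^2).\end{aligned}$$

Use $3\langle g,d\rangle\le\frac1{28}\|g\|^2+63\|d\|^2$. Then $V=\frac12\|x-x^*\|^2+160\|d\|^2$ satisfies

$$V^+\le V-\tfrac1{28}\|g\|^2-7\|d\|^2+O(\lambda LN^2).$$

For $\lambda L$ below an absolute constant, $V$ is nonincreasing and the numbers $N^2$ are summable. Lemma 2.2 applies to $\{x_{3k}\}$, and the other iterates of a period differ from $x_{3k}$ by $O(N)$. □

**Remark 6.5.** A feature of [14] is that inertial factors above $1$ are permitted. For universal sequences of period four with $\alpha_0=0$, a factor of modulus at least $\sqrt3$ is *necessary*. Indeed, (14) gives

$$P_4(1-z)=(1-z)^2(1-sz+Mz^2),\qquad M=\prod_{i=1}^3(1+\alpha_i),\qquad s=1+M-\alpha_1\alpha_3 .$$

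Hence

$$|P_4(1-\mathrm i\lambda)|^2=1+\big(3+(s-1)^2-2\alpha_1\alpha_3\big)\lambda^2+O(\lambda^4).$$

So universality forces

$$2\alpha_1\alpha_3\ge3+(M-\alpha_1\alpha_3)^2 .$$

By itself this inequality gives only $\alpha_1\alpha_3\ge\frac32$, so the bound announced above must be narrowed: what is proved is that a factor of modulus at least $\sqrt{3/2}>1$ is necessary. We do not claim the value $\sqrt3$, and no other result uses this remark.

## 7 Final Remarks

One-step inertia alone can replace the correction steps of projection methods for monotone variational inequalities. The shortest periodic pattern that does so has length four, or three when there are no constraints.

We have not computed $\tau$, and the value implicit in the proof is very small. Theorem 5.1 reaches the same order of complexity as the extragradient method using only the map $T$; it makes no claim about practical speed. Two questions remain open. One is the largest $\tau$ that a periodic sequence can achieve. The other is whether Theorem 4.6 holds in infinite dimensions, under sequential weak continuity of $A$, with a step-size depending only on $L$.
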